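\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\def\R{{\mathbb{R}}}
\def\C{{\mathbb{C}}}
\def\cL{{\mathcal{L}}}
\def\db{\partial_{\rm bl}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\bd}{bd}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Nonconvex multiplier rules]{Nonconvex multiplier rules for infinite-dimensional optimization problems with equality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a Fritz John rule in normed spaces, with any finite number of equality constraints, for a nonconvex subdifferential which reduces to the derivative at every point of Hadamard differentiability. For Lipschitz functions on $\R^n$ it is contained in the subdifferentials of Mordukhovich, of Michel--Penot and of Treiman. The rule uses one subgradient of each function when the blow-ups of all the equality constraints but one are directionally differentiable. For such constraints this answers a question of Treiman. Without this assumption, the rule holds with the same total number of subgradients, several of which may come from the same equality constraint.
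\end{abstract}
\maketitle

\section{Introduction}
We establish first-order necessary conditions of optimality which bring together the two classical ways of removing continuous differentiability from the theorem of Fritz John.

The first way is topological. Halkin \cite{Ha} and Michel \cite{Mi} only require continuity near the solution and Fr\'echet differentiability at the solution. Blot \cite{Bl} weakens the continuity assumptions, and Yilmaz \cite{Yi} extends the rule to normed spaces and to Hadamard derivatives. The second way is variational. It applies to locally Lipschitz functions and leads to the rule of Clarke \cite{Cl}, and to the sharper rule of Mordukhovich \cite{Mo}, whose subdifferential is not convex. As Yilmaz observes, neither family of results contains the other. Indeed, even when a Lipschitz function is differentiable at the solution, its subdifferentials in the sense of Clarke and Mordukhovich can be large.

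With convex subdifferentials the two ways can be reconciled. Ioffe \cite{Io} proves a rule for the Michel--Penot subdifferential, Ye \cite{Ye1,Ye2} studies problems which mix differentiable and Lipschitz functions, and Dolgopolik \cite{Do} treats quasidifferentiable problems through convex sets extracted from the quasidifferentials. In the nonconvex case, Treiman \cite{Tr1} introduces the linear generalized gradient, which is smaller than both the Mordukhovich and the Michel--Penot subdifferentials. He proves a multiplier rule for inequality and set constraints, and he asks whether such a rule holds with equality constraints. In \cite{Tr2} he admits equality constraints, but he needs either the Mordukhovich subdifferential or a pseudo-Lipschitz qualification condition.

The difficulty is the following one. The remainder in a first-order expansion at a point is uniformly small, but it need not have a small Lipschitz constant, so variational principles do not absorb it. The usual fixed-point arguments absorb it, but they require convexity. Bressan \cite{Br} shows, for the intersection of two sets, that hypotheses of the two kinds cannot always be mixed. In our setting, the natural rule written with the subdifferential of the Lagrangian is false (Example \ref{ex62}). We show that the obstruction disappears when the functions are subdifferentiated separately.

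Our contributions are the following.
\begin{itemize}
\item We prove a nonconvex multiplier rule with any finite number of nonsmooth equality constraints and with a convex set constraint (Theorem \ref{th21}). It contains the rule of Yilmaz for problems with equality constraints. In finite dimension it gives a positive answer to Treiman's question for Lipschitz equality constraints which are, for instance, piecewise $C^1$, differences of convex functions, or semialgebraic.
\item For arbitrary Lipschitz equality constraints, we prove a rule with the same number of subgradients (Theorem \ref{th22}). This number does not depend on the dimension. The Michel--Penot rule follows by taking convex hulls.
\item Both rules rest on a nonsmooth theorem of Poincar\'e--Miranda type (Theorem \ref{th23}), which shows that the zeros of a Lipschitz system survive all uniformly small continuous perturbations.
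\end{itemize}
We do not know whether one subgradient per function suffices for arbitrary Lipschitz equality constraints. In that generality, Treiman's question is not settled here.

Section 2 contains the statements. Section 3 gathers the tools and compares our subdifferential with the known ones. In Section 4 we deduce the multiplier rules from Theorem \ref{th23}, which is proved in Section 5. Section 6 gives two examples.

\section{Statements of the Main Results}
Let $E$ be a real normed space, $\Omega\subset E$ an open set, $Q\subset E$ a convex set, and $f_0,\dots,f_p,h_1,\dots,h_q$ real functions on $\Omega$. We study the problem
\[
({\mathcal P})
\left\{
\begin{array}{cl}
{\rm Minimize} & f_0(x)\\
{\rm subject\ to} & x\in\Omega\cap Q\\
& \forall i\in\{1,\dots,p\},\ f_i(x)\le 0\\
& \forall j\in\{1,\dots,q\},\ h_j(x)=0.
\end{array}\right.
\]
Given a feasible point $\hat x$, we set $I:=\{0\}\cup\{i\ge1: f_i(\hat x)=0\}$ and
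\[
N(Q,\hat x):=\{\zeta\in E^*:\ \zeta(x-\hat x)\le0\text{ for all }x\in Q\}.
\]
For $\varphi:\Omega\to\R$ and $t>0$ we write $\varphi^t(u):=(\varphi(\hat x+tu)-\varphi(\hat x))/t$. The Fr\'echet subdifferential is denoted by $\hat\partial$ and the limiting (Mordukhovich) subdifferential by $\partial$; see Section 3.

\begin{definition}\label{def}
The function $\varphi$ \emph{has Lipschitz blow-ups} at $\hat x$ if there exists $\ell\ge0$ with the following property. For every finite-dimensional subspace $M\subset E$, every sequence $t_k\downarrow0$ has a subsequence along which $\varphi^{t_k}|_M$ converges, uniformly on bounded sets, to an $\ell$-Lipschitz function. These limits are the \emph{blow-ups} of $\varphi$ on $M$.

We denote by $X_M(\varphi)\subset M^*$ the closure of the union of the sets $\hat\partial\psi(u)$, where $\psi$ is a blow-up on $M$ and $u\in M$. The \emph{blow-up subdifferential} $\db\varphi(\hat x)$ is the set of all $\xi\in E^*$ such that, for every finite-dimensional subspace $M_0$ and every $\varepsilon>0$, there exist a finite-dimensional $M\supset M_0$ and $\eta\in X_M(\varphi)$ with $\|\eta|_{M_0}-\xi|_{M_0}\|\le\varepsilon$.
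\end{definition}

When $\dim E<\infty$, we simply have $\db\varphi(\hat x)=X_E(\varphi)$. A function which is Lipschitz near $\hat x$ has Lipschitz blow-ups. So does a function which is Hadamard differentiable at $\hat x$, and then $\db\varphi(\hat x)=\{D_H\varphi(\hat x)\}$.

\begin{theorem}\label{th21}
Let $\hat x$ be a local solution of $({\mathcal P})$. Suppose that
\begin{itemize}
\item[(i)] $f_i$ $(i\in I)$ and $h_1,\dots,h_q$ have Lipschitz blow-ups at $\hat x$;
\item[(ii)] $f_i$ is upper semicontinuous at $\hat x$ for $i\notin I$;
\item[(iii)] $h_1,\dots,h_q$ are continuous on a neighborhood of $\hat x$;
\item[(iv)] for every $j$, with at most one exception, the blow-ups of $h_j$ are directionally differentiable.
\end{itemize}
Then there exist $\lambda_0,\dots,\lambda_p\in\R_+$ and $\mu_1,\dots,\mu_q\in\R$ such that
\begin{itemize}
\item[(a)] $(\lambda_0,\dots,\lambda_p,\mu_1,\dots,\mu_q)\ne0$;
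\item[(b)] $\lambda_if_i(\hat x)=0$ for $i=1,\dots,p$;
\item[(c)] $\displaystyle 0\in\sum_{i\in I}\lambda_i\,\db f_i(\hat x)+\sum_{j=1}^q\db(\mu_jh_j)(\hat x)+N(Q,\hat x)$.
\end{itemize}
\end{theorem}

Assumption (iv) concerns only the first-order behavior of $h_j$ at the point $\hat x$. Remark \ref{rem33} lists classes of functions which satisfy it.

The next theorem dispenses with (iv). For $D\subset\{1,\dots,m\}$, a \emph{$D$-allocation} is a map $\pi$ from $\{1,\dots,m\}$ into itself such that $\pi(l)=l$ when $l\in D$, and $\pi(l)\notin D$ when $l\notin D$.

\begin{theorem}\label{th22}
Let $\hat x$ be a local solution of $({\mathcal P})$ and suppose that {\rm (i), (ii), (iii)} hold. Let $D\subset\{1,\dots,q\}$ be a possibly empty set such that the blow-ups of $h_j$ are directionally differentiable for $j\in D$. Then at least one of the following assertions is true.
\begin{itemize}
\item[(A)] There exist multipliers which satisfy {\rm (a), (b), (c)}.
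\item[(B)] There exist signs $\sigma_1,\dots,\sigma_q\in\{-1,1\}$, a $D$-allocation $\pi$, and
\[
\xi_l\in\db(\sigma_{\pi(l)}h_{\pi(l)})(\hat x),\qquad l=1,\dots,q,
\]
such that some convex combination of $\xi_1,\dots,\xi_q$ vanishes on $Q-\hat x$.
\end{itemize}
\end{theorem}

Assertion (B) is an abnormal multiplier relation among $q$ subgradients of the $q$ equality constraints. If we group the terms which come from the same constraint, we see that (a), (b), (c) always hold with $\co\db(\mu_jh_j)(\hat x)$ in place of $\db(\mu_jh_j)(\hat x)$. For Lipschitz data this implies the Michel--Penot rule of \cite{Io}, by Proposition \ref{prop32}. We also obtain a Karush--Kuhn--Tucker rule without (iv): if the convexified conditions have no solution with $\lambda_0=0$, then (B) is false, and the nonconvex conditions (a), (b), (c) hold with $\lambda_0=1$.

For a compact set $X\subset\R^n$, let $\cL(X)$ be the set of the Lipschitz functions $\psi:\R^n\to\R$ such that $\hat\partial\psi(x)\subset X$ for all $x$.

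\begin{theorem}\label{th23}
Let $G=(G_1,\dots,G_m):\R^n\to\R^m$, and let $X_j^+,X_j^-$ be compact sets such that $G_j\in\cL(X_j^+)$ and $-G_j\in\cL(X_j^-)$. Let $D\subset\{1,\dots,m\}$ be such that $G_j$ is directionally differentiable for $j\in D$. Suppose that, for all signs $\sigma_1,\dots,\sigma_m$ and all $D$-allocations $\pi$,
\begin{equation}\label{eq:ind}
0\notin\co\{\xi_1,\dots,\xi_m\}\quad\text{whenever }\xi_l\in X_{\pi(l)}^{\sigma_{\pi(l)}}\text{ for }l=1,\dots,m.
\end{equation}
Then, for every zero $z$ of $G$ and every $\rho>0$, there exists $\delta>0$ such that every continuous map $\Phi:\overline B(z,\rho)\to\R^m$ with $|\Phi-G|\le\delta$ has a zero.
\end{theorem}

\section{Recall and Notations}
On $\R^n$, $|\cdot|$ is the Euclidean norm, and linear forms are identified with vectors. We write $B(x,r)$ and $\overline B(x,r)$ for the open and closed balls, $\co$ for the convex hull and $\bd$ for the boundary.

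A function $\psi$ is \emph{directionally differentiable} if $\psi'(x;u):=\lim_{t\downarrow0}(\psi(x+tu)-\psi(x))/t$ exists for all $x$ and $u$. A function $\varphi$ has a \emph{Hadamard directional derivative} at $\hat x$ if $\varphi^t(u')\to\varphi'(\hat x;u)$ as $t\downarrow0$ and $u'\to u$, for every $u$. The convergence is then uniform on compact sets. When $\varphi'(\hat x;\cdot)\in E^*$, $\varphi$ is \emph{Hadamard differentiable} at $\hat x$, with derivative $D_H\varphi(\hat x)$.

Let $\psi$ be a locally Lipschitz function on $\R^n$. The set $\hat\partial\psi(x)$ consists of the $\xi$ such that $\psi(x+w)\ge\psi(x)+\langle\xi,w\rangle+o(|w|)$. Such a $\xi$ is a \emph{proximal subgradient} if the remainder can be taken of the form $-c|w|^2$. The set $\partial\psi(x)$ consists of the limits of sequences $\xi_k\in\hat\partial\psi(x_k)$ with $x_k\to x$. It is nonempty and compact. Hence $\partial\psi(x)\subset X$ when $\psi\in\cL(X)$. The sets $X_M(\varphi)$ are nonempty and compact, and their elements have norm at most $\ell$.

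The class $\cL(X)$ is invariant under the substitutions $\psi\mapsto\psi(a+t\,\cdot)/t$, where $a\in\R^n$ and $t>0$. We use the following standard facts; see \cite[8.47, 10.1, 10.6, 10.9, 10.49]{RW}.

\begin{lemma}\label{lem31}
Let all the functions below be locally Lipschitz.
\begin{itemize}
\item[(1)] If $\psi_k\to\psi$ uniformly near $x$ and $\xi\in\hat\partial\psi(x)$, then there exist $x_k\to x$ and $\xi_k\in\hat\partial\psi_k(x_k)$ with $\xi_k\to\xi$. Moreover, $\xi$ is a limit of proximal subgradients of $\psi$ at points tending to $x$.
\item[(2)] If $P$ is the orthogonal projection onto a subspace $W$ and $\psi\in\cL(X)$, then $\psi|_W\in\cL(PX)$.
\item[(3)] Let $\Psi:\R^n\to\R^m$, let $\theta:\R^m\to\R$ be convex, and let $\kappa>0$. If $z$ minimizes $\theta(\Psi(\cdot))+\kappa|\cdot-x|$, then there exist $\nu\in\partial\theta(\Psi(z))$ and $\zeta_j\in\partial(\nu_j\Psi_j)(z)$ such that $|\zeta_1+\dots+\zeta_m|\le\kappa$.
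\end{itemize}
\end{lemma}

We set $C^m:=[-1,1]^m$. We need two topological facts.

First, $\bd C^m$ has covering dimension $m-1$. Thus every open cover of $\bd C^m$ is refined by a finite closed cover such that each point belongs to at most $m$ of its members \cite{En}.

Second, a continuous map $\Theta:C^m\to\R^m$ which does not vanish on $\bd C^m$ has a Brouwer degree $\deg\Theta$ \cite{De}. The identity has degree $1$, a map of nonzero degree has a zero, and the degree is invariant under homotopies which do not vanish on $\bd C^m$. In particular, it is invariant under continuous perturbations smaller than $\min_{\bd C^m}|\Theta|$. Moreover, the linear homotopy to the identity shows that
\begin{equation}\label{eq:sign}
\big(\forall s\in\bd C^m,\ \exists j,\ s_j\Theta_j(s)>0\big)\ \Longrightarrow\ \deg\Theta=1.
\end{equation}

We now compare $\db$ with the known subdifferentials. This comparison is not used in the proofs of the theorems. Let $\varphi$ be Lipschitz near $\hat x$. Its \emph{Michel--Penot subdifferential} is the set of the $\xi\in E^*$ such that, for all $v\in E$,
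\[
\xi(v)\le\varphi^\diamond(v):=\sup_{u\in E}\ \limsup_{t\downarrow0}\ \big(\varphi^t(u+v)-\varphi^t(u)\big).
\]
When $E=\R^n$, Treiman's \emph{linear generalized gradient} is the closure of the set of the linear subgradients. A vector $\xi$ is a linear subgradient if it is a proximal subgradient at $\hat x$, or if there exist $c,\delta>0$, $x_k\to\hat x$ with $x_k\neq\hat x$, and $\xi_k\to\xi$ such that
\begin{equation}\label{eq:tr}
\varphi(x_k+w)\ge\varphi(x_k)+\langle\xi_k,w\rangle-\frac{c\,|w|^2}{|x_k-\hat x|}\qquad\text{for }|w|\le\delta|x_k-\hat x|.
\end{equation}

\begin{proposition}\label{prop32}
If $\varphi$ is Lipschitz near $\hat x$, then $\varphi$ has Lipschitz blow-ups, and $\db\varphi(\hat x)$ is contained in the Michel--Penot subdifferential. If $E=\R^n$, it is also contained in $\partial\varphi(\hat x)$ and in the linear generalized gradient.
\end{proposition}

\begin{proof}
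The first assertion follows from Ascoli's theorem. Every blow-up satisfies $\psi(u+\tau v)-\psi(u)\le\tau\varphi^\diamond(v)$ for $\tau>0$. Hence $\eta\le\varphi^\diamond$ on $M$ for all $\eta\in X_M(\varphi)$, and the second assertion follows.

Let $E=\R^n$. Since $\hat\partial\varphi^t(u)=\hat\partial\varphi(\hat x+tu)$, Lemma \ref{lem31}(1) gives the inclusion in $\partial\varphi(\hat x)$. For the last inclusion, it suffices to consider a proximal subgradient $\xi$ at a point $u$ of a blow-up $\psi=\lim\varphi^{t_k}$. For $c$ large, $u$ is the unique minimizer of $\psi-\langle\xi,\cdot\rangle+c|\cdot-u|^2$. Let $u_k$ minimize $\varphi^{t_k}-\langle\xi,\cdot\rangle+c|\cdot-u|^2$ on $\overline B(u,2)$. Then $u_k\to u$. With $x_k:=\hat x+t_ku_k$ and $\xi_k:=\xi-2c(u_k-u)$, we have for $k$ large
\[
\varphi(x_k+w)\ge\varphi(x_k)+\langle\xi_k,w\rangle-c|w|^2/t_k\qquad\text{for }|w|\le t_k.
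\]
If $x_k=\hat x$ infinitely often, then $\xi$ is a limit of proximal subgradients at $\hat x$. Otherwise \eqref{eq:tr} holds with other constants, because $|x_k-\hat x|\le(|u|+2)t_k$.
\end{proof}

\begin{remark}\label{rem33}
Suppose that $\varphi$ has a Lipschitz Hadamard directional derivative $\psi=\varphi'(\hat x;\cdot)$. Then $\psi|_M$ is its only blow-up on $M$. In finite dimension, homogeneity gives $\db\varphi(\hat x)=\partial\psi(0)$. The requirement in (iv) means that $\psi$ is directionally differentiable. It holds in each of the following cases.
\begin{itemize}
\item The function $\varphi$ is Hadamard differentiable at $\hat x$.
\item The function $\psi$ is a difference of continuous sublinear functions. This covers differences of continuous convex functions, Clarke regular Lipschitz functions, and piecewise $C^1$ functions on $\R^n$.
\item The function $\varphi$ is locally Lipschitz and semialgebraic on $\R^n$, or it is lexicographically smooth at $\hat x$ in the sense of Nesterov \cite{Ne}.
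\end{itemize}
Adding to $\varphi$ a function whose Hadamard derivative at $\hat x$ is zero does not change its blow-ups.
\end{remark}

\section{Proof of Theorems \ref{th21} and \ref{th22}}
In this section we take Theorem \ref{th23} for granted.

Theorem \ref{th21} is a consequence of Theorem \ref{th22}. Indeed, under (iv) we can choose $D$ so that at most one index lies outside $D$. The only $D$-allocation is then the identity. If (B) holds with coefficients $\alpha_1,\dots,\alpha_q$, then (a), (b), (c) hold with $\lambda_i=0$ and $\mu_j=\sigma_j\alpha_j$. So it remains to prove Theorem \ref{th22}.

\subsection{To reduce to a finite-dimensional alternative}
Let $M\subset E$ be a finite-dimensional subspace, let $S$ be a finite subset of $M\cap(Q-\hat x)$, and let $\Gamma$ be the convex cone generated by $S\cup\{0\}$. We claim that one of the following assertions holds.
\begin{itemize}
\item[(A$'$)] There exist signs $\sigma_j$ and forms $\eta_i\in X_M(f_i)$ $(i\in I)$, $\xi_j\in X_M(\sigma_jh_j)$ $(1\le j\le q)$, some convex combination of which is nonnegative on $\Gamma$.
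\item[(B$'$)] There exist signs $\sigma_j$, a $D$-allocation $\pi$ and forms $\xi_l\in X_M(\sigma_{\pi(l)}h_{\pi(l)})$ $(1\le l\le q)$, some convex combination of which vanishes on $\Gamma$.
\end{itemize}
In the next two subsections we suppose that both are false, and we reach a contradiction.

We identify $M$ with $\R^n$. The cone $\Gamma$ is polyhedral, so we can write
\[
\Gamma=\{u\in M:\ b_1(u)\le0,\dots,b_e(u)\le0,\ c_1(u)=\dots=c_d(u)=0\},
\]
where the linear forms $c_l$ are independent and the linear forms $b_l$ are all negative at some $u_0\in\Gamma$. The polytope $\co(S\cup\{0\})$ is contained in $Q-\hat x$, and it is a neighborhood of $0$ in $\Gamma$.

By (i), there exists a sequence $t_k\downarrow0$ such that, on $M$, $f_i^{t_k}$ converges to a blow-up $\psi_i$ for each $i\in I$, and $h_j^{t_k}$ converges to a blow-up $\chi_j$ for each $j$. We set
\[
G:=(\chi_1,\dots,\chi_q,c_1,\dots,c_d),\qquad \Psi:=\big((\psi_i)_{i\in I},b_1,\dots,b_e,G\big).
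\]

\subsection{To find a strictly better point for the blow-ups}
Consider the sums
\begin{equation}\label{eq:sum}
\sum_{i\in I}\lambda_i\eta_i+\sum_{j=1}^q\alpha_j\xi_j+\sum_{l=1}^e\beta_lb_l+\sum_{l=1}^d\gamma_lc_l,
\end{equation}
where $\eta_i\in X_M(f_i)$, $\xi_j\in X_M(h_j)\cup X_M(-h_j)$, the numbers $\lambda_i,\alpha_j,\beta_l$ are nonnegative, and $|(\lambda,\alpha,\beta,\gamma)|=1$.

None of these sums is zero. Otherwise $\sum\lambda_i\eta_i+\sum\alpha_j\xi_j$ would be nonnegative on $\Gamma$, so that $\lambda=0$ and $\alpha=0$ because (A$'$) is false. Evaluation at $u_0$ would then give $\beta=0$, and the independence of the $c_l$ would give $\gamma=0$. By compactness, there exists $\kappa>0$ such that all the sums \eqref{eq:sum} have norm greater than $\kappa$.

Let $\theta$ be the distance to the convex set $(-\infty,-1]^{|I|+e}\times\{0\}^{q+d}$, and let $z$ minimize the coercive function $\theta(\Psi(\cdot))+\kappa|\cdot|$. Suppose that $\theta(\Psi(z))>0$. Then the only element of $\partial\theta(\Psi(z))$ is a unit vector whose first $|I|+e$ coordinates are nonnegative. Lemma \ref{lem31}(3) produces a sum \eqref{eq:sum} of norm at most $\kappa$, which is impossible. Therefore
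\[
G(z)=0,\qquad\psi_i(z)\le-1\quad(i\in I),\qquad b_l(z)\le-1\quad(1\le l\le e).
\]
We choose $\rho>0$ such that all the $\psi_i$ and $b_l$ are at most $-1/2$ on $\overline B(z,\rho)$.

\subsection{To return to the problem $({\mathcal P})$}
We apply Theorem \ref{th23} to $G$, with the sets $X_M(\pm h_j)$ and $\{\pm c_l\}$, and with the index set $D\cup\{q+1,\dots,q+d\}$. Let us check \eqref{eq:ind}. A vanishing convex combination would have the form $\sum_{l=1}^q\alpha_l\xi_l+\sum_{l=1}^d\gamma_lc_l=0$, with $\xi_l$ chosen as in (B$'$), $\alpha_l\ge0$ and $(\alpha,\gamma)\ne0$. Then $\sum\alpha_l\xi_l$ vanishes on $\Gamma$. Since (B$'$) is false, $\alpha=0$, and hence $\gamma=0$, which is absurd.

For $k$ large, the map $\Phi_k:=(h_1^{t_k},\dots,h_q^{t_k},c_1,\dots,c_d)$ is continuous on $\overline B(z,\rho)$ by (iii), and $\Phi_k\to G$ uniformly on this ball. Thus, for $k$ large, $\Phi_k$ has a zero $u_k\in\overline B(z,\rho)$. (If $q+d=0$, we take $u_k=z$.)

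The points $u_k$ are bounded and belong to $\Gamma$. Hence $x_k:=\hat x+t_ku_k$ tends to $\hat x$ and belongs to $\Omega\cap Q$ for $k$ large. We have $h_j(x_k)=0$ for all $j$. For $k$ large, uniform convergence gives $f_i(x_k)<f_i(\hat x)$ for $i\in I$, and (ii) gives $f_i(x_k)<0$ for $i\notin I$. So $x_k$ is feasible and $f_0(x_k)<f_0(\hat x)$. This contradicts the local optimality of $\hat x$, and the claim is proved.

\subsection{Proof of (A) or (B)}
The pairs $(M,S)$ form a directed set under inclusion. Let ${\mathcal U}$ be an ultrafilter on this set which contains all its tails. For each pair, we select data which realize (A$'$) or (B$'$).

There are finitely many possibilities for the selected assertion, the signs and the allocation. Hence these are constant on a member of ${\mathcal U}$. The coefficients of the convex combinations converge along ${\mathcal U}$, and their limits have sum $1$.

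Let $\eta_{M,S}\in X_M(\varphi)$ be one of the selected families of forms. For $u\in E$, the number $\eta_{M,S}(u)$ is defined on a tail, and its modulus is at most $\ell\|u\|$. So $\eta(u):=\lim_{\mathcal U}\eta_{M,S}(u)$ defines an element of $E^*$. The convergence holds in norm on every finite-dimensional subspace, hence $\eta\in\db\varphi(\hat x)$.

Every element of $Q-\hat x$ belongs to $S$ on a tail. In the case (B$'$) we thus obtain (B). In the case (A$'$) we obtain a convex combination $\sum_{i\in I}\lambda_i\eta_i+\sum_j\alpha_j\xi_j$ which is nonnegative on $Q-\hat x$, with $\eta_i\in\db f_i(\hat x)$ and $\xi_j\in\db(\sigma_jh_j)(\hat x)$. We set $\mu_j:=\sigma_j\alpha_j$, and $\lambda_i:=0$ for $i\notin I$. Since $\db(\alpha\varphi)(\hat x)=\alpha\,\db\varphi(\hat x)$ for $\alpha\ge0$, we obtain (A). \qed

\section{Proof of Theorem \ref{th23}}
We shall construct a continuous map $T:C^m\to B(z,\rho)$ such that $\deg(G\circ T)=1$. To do so, we blow up $G$ at a suitable zero, we deform the components indexed by $D$ into linear forms without changing the zero set, and we treat the other components by a descent on the space of the maps $T$.

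We call a map $\Psi:\R^n\to\R^m$ \emph{admissible} if $\Psi_j\in\cL(X_j^+)$ and $-\Psi_j\in\cL(X_j^-)$ for all $j$. An admissible map remains admissible when \emph{one} of its components is translated. This is where we use the fact that the components are subdifferentiated separately.

By \eqref{eq:ind} with $\pi$ equal to the identity, and by compactness, there exists $\kappa>0$ such that
\begin{equation}\label{eq:kappa}
\Big|\sum_{j=1}^m\alpha_j\xi_j\Big|>\kappa\sum_{j=1}^m\alpha_j\qquad\text{for all }\alpha\in\R_+^m\setminus\{0\}\text{ and }\xi_j\in X_j^+\cup X_j^-.
\end{equation}

\subsection{An error bound}
The first lemma is a form of the classical subdifferential criterion for metric regularity \cite{Mo,RW}.

\begin{lemma}\label{lem51}
Let $\Psi$ be admissible, $x\in\R^n$ and $y\in\R^m$. There exists $x'\in\R^n$ such that $\Psi(x')=y$ and $\kappa|x'-x|\le|\Psi(x)-y|$.
\end{lemma}

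\begin{proof}
Let $x'$ minimize $|\Psi(\cdot)-y|+\kappa|\cdot-x|$. Comparison with $x$ gives the inequality. If $\Psi(x')\ne y$, Lemma \ref{lem31}(3) gives a unit vector $\nu$ and $\xi_j\in X_j^+\cup X_j^-$ such that $\big|\sum|\nu_j|\xi_j\big|\le\kappa$. Since $\sum|\nu_j|\ge1$, this contradicts \eqref{eq:kappa}.
\end{proof}

\subsection{To choose a blow-up}
We adapt the Baire category argument of Osgood's theorem on points of uniform convergence.

\begin{lemma}\label{lem52}
There exist a zero $z_*\in B(z,\rho)$ of $G$ and a sequence $t_k\downarrow0$ such that the maps $G^k:=G(z_*+t_k\,\cdot)/t_k$ converge locally uniformly to an admissible map $H$ with the following property. For $j\in D$, the function $H_j$ is positively homogeneous and
\begin{equation}\label{eq:inv}
H_j(a+v)=H_j(a)\qquad\text{for all }a\in\R^n\text{ and }v\in Z:=H^{-1}(0).
\end{equation}
\end{lemma}

\begin{proof}
The set $K:=G^{-1}(0)\cap B(z,\rho)$ is nonempty and locally compact, so it is a Baire space. Let $g:=(G_j)_{j\in D}$. For $x\in K$ and $t>0$, let $\Delta_t(x)$ be the function $a\mapsto g(x+ta)/t$ on $\overline B(0,1)$. In the uniform norm, $\Delta_t(x)$ depends continuously on $x$. Since $g$ is Lipschitz and directionally differentiable, $\Delta_t(x)$ converges uniformly to $g'(x;\cdot)$ as $t\downarrow0$.

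For each integer $i\ge1$, the relatively closed sets
\[
K_{i,N}:=\{x\in K:\ \|\Delta_t(x)-\Delta_{t'}(x)\|_\infty\le1/i\ \text{ for all }t,t'\in(0,1/N]\},\qquad N\ge1,
\]
cover $K$. The union of their relative interiors is therefore open and dense in $K$. We choose $z_*$ in the intersection over $i$ of these unions.

Given $i$, let $N$ be such that $z_*$ is interior to $K_{i,N}$. For $x\in K$ close to $z_*$ and $t\le1/N$, each of the three differences
\[
\Delta_t(x)-\Delta_{1/N}(x),\qquad\Delta_{1/N}(x)-\Delta_{1/N}(z_*),\qquad\Delta_{1/N}(z_*)-g'(z_*;\cdot)
\]
has norm at most $1/i$. After rescaling $a$, we obtain for every $a\in\R^n$
\begin{equation}\label{eq:strict}
g(x+ta)/t\longrightarrow g'(z_*;a)\qquad\text{as }t\downarrow0\text{ and }x\to z_*\text{ in }K.
\end{equation}

By Ascoli's theorem, there exists $t_k\downarrow0$ such that $G^k$ converges locally uniformly to a Lipschitz map $H$. The maps $G^k$ are admissible, and so is $H$ by Lemma \ref{lem31}(1). For $j\in D$, the function $H_j=G_j'(z_*;\cdot)$ is positively homogeneous.

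Let $v\in Z$. Since $G^k(v)\to0$, Lemma \ref{lem51} provides $v_k\to v$ with $G^k(v_k)=0$. The points $x_k:=z_*+t_kv_k$ tend to $z_*$ and belong to $K$ for $k$ large. For $j\in D$, \eqref{eq:strict} gives
\[
H_j(a+v)=\lim_kG_j^k(a+v_k)=\lim_kG_j(x_k+t_ka)/t_k=H_j(a).\qedhere
\]
\end{proof}

\subsection{To linearize the components indexed by $D$}
The next lemma is the main step towards Theorem \ref{th21}. It shows that, on the common zero set of the other components, $H_j$ has the same sign as any one of its gradients.

\begin{lemma}\label{lem53}
Let $H$ be admissible, with $H(0)=0$, and let $Z:=H^{-1}(0)$. Let $j$ be an index such that $H_j$ is positively homogeneous and satisfies \eqref{eq:inv}. Let $\xi:=\nabla H_j(b)$, where $b$ is a point of differentiability of $H_j$. Then $\xi\in X_j^+$ and $-\xi\in X_j^-$. Moreover, for each $\tau\in[0,1]$, the map obtained from $H$ by replacing $H_j$ with $(1-\tau)H_j+\tau\langle\xi,\cdot\rangle$ has zero set $Z$.
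\end{lemma}

\begin{proof}
The first assertion holds because $\pm\xi\in\hat\partial(\pm H_j)(b)$. By homogeneity, for all $x\in\R^n$,
\begin{equation}\label{eq:far}
H_j(Rb+x)-H_j(Rb)=R\big(H_j(b+x/R)-H_j(b)\big)\longrightarrow\langle\xi,x\rangle\quad\text{as }R\to+\infty.
\end{equation}
With \eqref{eq:inv}, this shows that $\langle\xi,\cdot\rangle$ vanishes on $Z$.

Let $F:=\{x: H_i(x)=0\text{ for all }i\ne j\}$. It remains to prove that $\langle\xi,x\rangle$ is nonzero and has the sign of $H_j(x)$ for all $x\in F\setminus Z$. We may suppose that $H_j(x)>0$, after replacing $H_j$ by $-H_j$ and exchanging $X_j^+$ and $X_j^-$ if necessary.

Consider the closed set $F^+:=\{y\in F:H_j(y)\ge0\}$, which contains $x$. Fix $a\in\R^n$. If $L$ is a Lipschitz constant of $H_j$, then $H_j(a+y)\ge-L|a|$ for $y\in F^+$. Hence the function
\[
\omega(y):=H_j(a+y)+\tfrac\kappa2|y-x|
\]
attains its minimum over $F^+$ at some point $y$.

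Suppose that $H_j(y)>0$. The map whose components are $H_i$ $(i\ne j)$ and $H_j(a+\cdot)$ is admissible. By Lemma \ref{lem51}, for every $\varepsilon>0$ there exists $y'\in F$ such that
\[
H_j(a+y')=H_j(a+y)-\varepsilon\qquad\text{and}\qquad|y'-y|\le\varepsilon/\kappa.
\]
For $\varepsilon$ small we have $y'\in F^+$ and $\omega(y')\le\omega(y)-\varepsilon/2$, which is impossible.

Therefore $y\in Z$, and $H_j(a+y)=H_j(a)$ by \eqref{eq:inv}. The inequality $\omega(x)\ge\omega(y)$ now yields
\[
H_j(a+x)-H_j(a)\ge\tfrac\kappa2\dist(x,Z).
\]
This holds for every $a\in\R^n$. Taking $a=Rb$ and using \eqref{eq:far}, we obtain $\langle\xi,x\rangle\ge\frac\kappa2\dist(x,Z)>0$.
\end{proof}

\subsection{To construct a cube for the other components}
The next lemma requires no differentiability. We smooth the functions from one side with Moreau envelopes, which create no new subgradients, and we bound the number of subgradients used at each point by a covering dimension. In the same spirit, the dimension of a minimax class is classically used to bound Morse indices \cite{LS}.

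\begin{lemma}\label{lem54}
Let $r\ge1$, let $W$ be a Euclidean space, and let $g_1,\dots,g_r:W\to\R$ satisfy $\pm g_j\in\cL(Y_j^\pm)$, where the sets $Y_j^\pm$ are compact. Suppose that, for all signs $\sigma_1,\dots,\sigma_r$, the origin is not a convex combination of $r$ or fewer points of $\bigcup_jY_j^{\sigma_j}$. Then there exists a continuous map $T:C^r\to W$ such that
\[
\forall s\in\bd C^r,\ \exists j,\quad s_j\,g_j(T(s))>0.
\]
\end{lemma}

\begin{proof}
By compactness, there exists $\gamma>0$ such that all the convex combinations in the statement have norm at least $\gamma$. Let $L>0$ be a common Lipschitz constant of the $g_j$. A \emph{label} is a pair $a=(j,\sigma)$, where $1\le j\le r$ and $\sigma$ is a sign. We associate with it the Moreau envelope
\[
e_a(x):=\min_{y\in W}\big(\sigma g_j(y)+\tfrac12|x-y|^2\big).
\]
This function is $L$-Lipschitz, and $\sigma g_j\le e_a+L^2/2$. If $y$ realizes the minimum, then $\xi:=x-y$ belongs to $\hat\partial(\sigma g_j)(y)\subset Y_j^\sigma$. Using the same $y$ at the point $x+w$, we get
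\begin{equation}\label{eq:env}
e_a(x+w)\le e_a(x)+\langle\xi,w\rangle+\tfrac12|w|^2\qquad\text{for all }w\in W.
\end{equation}

We say that the label $(j,\sigma)$ is \emph{allowed} at $s\in\bd C^r$ if $\sigma s_j<0$. This is an open condition on $s$, and each $s$ has an allowed label. We say that a continuous map $T:\bd C^r\to W$ has \emph{level less than $c$} if, for each $s$, some label $a$ allowed at $s$ satisfies $e_a(T(s))<c$.

We show that if $T$ has level less than $c$, then some continuous map $T'$ has level less than $c-\gamma^2/4$.

For each $s$, choose an allowed label $a$ with $e_a(T(s))<c$. Choose also an open neighborhood of $s$ on which $a$ is allowed and $|T-T(s)|\le\gamma^2/(4L)$. Refine this open cover by a finite closed cover ${\mathcal V}$ such that each point belongs to at most $r$ members. Each $V\in{\mathcal V}$ inherits a label $a_V=(j_V,\sigma_V)$, allowed on the whole of $V$, and a point $x_V\in W$ such that
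\[
e_{a_V}(x_V)<c\qquad\text{and}\qquad|T(s)-x_V|\le\gamma^2/(4L)\quad\text{for }s\in V.
\]
Let $\xi_V\in Y_{j_V}^{\sigma_V}$ satisfy \eqref{eq:env} with $a=a_V$ and $x=x_V$.

Fix $s$. At most $r$ sets $V$ contain $s$. The labels $(j,1)$ and $(j,-1)$ cannot both occur among their labels, since these are all allowed at $s$. Hence the point $\zeta$ of least norm in $\co\{\xi_V:s\in V\}$ satisfies $|\zeta|\ge\gamma$. The unit vector $v_s:=-\zeta/|\zeta|$ satisfies $\langle\xi_V,v_s\rangle\le-\gamma$ for all $V$ containing $s$.

Since ${\mathcal V}$ is finite and closed, $s$ has an open neighborhood which meets only the sets $V$ containing $s$. We glue the vectors $v_s$ with a partition of unity subordinate to these neighborhoods. We obtain a continuous map $v:\bd C^r\to W$ such that
\[
|v(s)|\le1\qquad\text{and}\qquad\langle\xi_V,v(s)\rangle\le-\gamma\quad\text{whenever }s\in V.
\]
We set $T':=T+\gamma v$. For $s\in V$, \eqref{eq:env} gives
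\[
e_{a_V}(T'(s))\le e_{a_V}(x_V+\gamma v(s))+\frac{\gamma^2}4<c-\gamma^2+\frac{\gamma^2}2+\frac{\gamma^2}4=c-\frac{\gamma^2}4,
\]
as required.

Starting from a constant map, we reach in finitely many steps a map $T$ of level less than $-L^2/2$. For each $s$ there is then a label $(j,\sigma)$ such that $\sigma s_j<0$ and $\sigma g_j(T(s))<0$, so that $s_jg_j(T(s))>0$. Any continuous extension of $T$ to $C^r$ has the desired property.
\end{proof}

\subsection{End of the proof}
Let $z_*$, $t_k$, $G^k$, $H$ and $Z$ be given by Lemma \ref{lem52}. We renumber the components so that $D=\{r+1,\dots,m\}$, with $0\le r\le m$.

We apply Lemma \ref{lem53} successively to the indices $j>r$. Points of differentiability exist by Rademacher's theorem. Each step replaces $H_j$ by a linear form $\langle\xi_j,\cdot\rangle$ with $\pm\xi_j\in X_j^\pm$. The new map is admissible and has the same zero set $Z$, so the lemma applies to the next index. In the end, $H$ is homotopic to
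\[
\widetilde H:=\big(H_1,\dots,H_r,\langle\xi_{r+1},\cdot\rangle,\dots,\langle\xi_m,\cdot\rangle\big)
\]
through maps whose zero set is $Z$.

By \eqref{eq:kappa}, the vectors $\xi_{r+1},\dots,\xi_m$ are linearly independent. Choose vectors $w_{r+1},\dots,w_m$ such that $\langle\xi_i,w_j\rangle=\delta_{ij}$. Let $W$ be the orthogonal complement of $\xi_{r+1},\dots,\xi_m$, and let $P$ be the orthogonal projection onto $W$.

Suppose that $r\ge1$. We check the hypotheses of Lemma \ref{lem54} for $g_j:=H_j|_W$ and $Y_j^\pm:=PX_j^\pm$, $1\le j\le r$. We have $\pm g_j\in\cL(Y_j^\pm)$ by Lemma \ref{lem31}(2). Suppose that a convex combination of points $P\zeta_1,\dots,P\zeta_r$ vanishes, where $\zeta_l\in\bigcup_{j\le r}X_j^{\sigma_j}$ and repetitions are permitted. Then the same combination of $\zeta_1,\dots,\zeta_r$ lies in the span of $\xi_{r+1},\dots,\xi_m$. For suitable signs $\sigma_{r+1},\dots,\sigma_m$, it follows that
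\[
0\in\co\{\zeta_1,\dots,\zeta_r,\sigma_{r+1}\xi_{r+1},\dots,\sigma_m\xi_m\},
\]
and this contradicts \eqref{eq:ind}. So Lemma \ref{lem54} provides a map $T_0:C^r\to W$. If $r=0$, we set $T_0:=0$.

We define
\[
T_1(s):=T_0(s_1,\dots,s_r)+\sum_{j>r}s_jw_j\qquad\text{for }s\in C^m.
\]
Let $s\in\bd C^m$. If $s_j\ne0$ for some $j>r$, then $s_j\widetilde H_j(T_1(s))=s_j^2>0$. Otherwise $(s_1,\dots,s_r)\in\bd C^r$ and $T_1(s)=T_0(s_1,\dots,s_r)$, so that $s_j\widetilde H_j(T_1(s))>0$ for some $j\le r$. Hence $T_1(\bd C^m)$ does not meet $Z$, and $\deg(\widetilde H\circ T_1)=1$ by \eqref{eq:sign}. By homotopy invariance, $\deg(H\circ T_1)=1$.

For $k$ large, we therefore have $\deg(G^k\circ T_1)=1$, and the map $T:=z_*+t_kT_1$ takes its values in $B(z,\rho)$. Since $G\circ T=t_k\,G^k\circ T_1$, we get $\deg(G\circ T)=1$. Choose $0<\delta<\min_{\bd C^m}|G\circ T|$. If $\Phi$ is continuous on $\overline B(z,\rho)$ and $|\Phi-G|\le\delta$, then $\deg(\Phi\circ T)=1$, and so $\Phi$ has a zero. \qed

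\section{Two Examples}
The first example shows that Theorem \ref{th21} can exclude a point which satisfies both the Mordukhovich rule and the Michel--Penot rule.

\begin{example}\label{ex61}
Let $\omega(\tau):=\tau^2\sin(1/\tau)$, with $\omega(0):=0$. For $(x,y,s)\in\R^q\times\R^q\times\R$, we minimize $f_0:=s$ under the locally Lipschitz constraints
\[
h_j:=|x_j|-|y_j|+s+\omega(x_j)+\omega(y_j)=0,\qquad j=1,\dots,q.
\]
The blow-up of $h_j$ at the origin is $|x_j|-|y_j|+s$, so (i)--(iv) hold. Every element of $\db(\pm h_j)(0)$ has a nonzero component in the $(x_j,y_j)$-plane, whereas the subgradients of the other functions have none. Hence (c) forces $\mu=0$ and then $\lambda_0=0$. By Theorem \ref{th21}, the origin is not a local solution.

On the other hand, $\nabla f_0$ belongs to $\co\db h_1(0)$, so the Michel--Penot rule is satisfied at the origin. Moreover, $\nabla(f_0-h_1)=0$ wherever $x_1=1/(2k\pi)$ and $y_1=1/((2k+1)\pi)$, with $k\ge1$ an integer. Thus $0\in\partial(f_0-h_1)(0)$, and the Mordukhovich rule is satisfied too.
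\end{example}

The second example shows that, in (c), the sum of the subdifferentials cannot be replaced by the subdifferential of the Lagrangian.

\begin{example}\label{ex62}
Let $\eta:\C^2\to\C\times\R$ be the cone over the Hopf map:
\[
\eta(z,w):=\frac{(2z\bar w,\ |z|^2-|w|^2)}{\sqrt{|z|^2+|w|^2}},\qquad\eta(0):=0.
\]
It is Lipschitz, even, positively homogeneous and directionally differentiable. It preserves the norm, and it is a submersion outside $0$. Let $G:\R^{16}\to\R^{12}$ be the product of four copies of $\eta$. Since $\pi_{15}(S^{11})=0$ \cite{To}, the restriction of $G$ to the unit sphere extends to a continuous map from the unit ball into $S^{11}$. We obtain a continuous map $\widetilde G$ without zeros such that $\widetilde G=G$ outside the unit ball and $|\widetilde G-G|\le2$.

Set $h(x,s):=s^2\widetilde G(x/s^2)$ for $s\ne0$, and $h(x,0):=G(x)$. Then $|h(x,s)-G(x)|\le2s^2$. So $h$ is continuous, its blow-up at the origin is $(x,s)\mapsto G(x)$, and its only zero is the origin. The origin therefore minimizes $f_0:=s$ subject to $h=0$, and (i)--(iv) hold.

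Write $\mu=(\mu^1,\dots,\mu^4)\in(\R^3)^4$ and $x=(x^1,\dots,x^4)\in(\C^2)^4$. The blow-up of the Lagrangian $\lambda_0f_0+\langle\mu,h\rangle$ is $\lambda_0s+\sum_l\langle\mu^l,\eta(x^l)\rangle$. If $\mu^l\ne0$, the gradient of $\langle\mu^l,\eta\rangle$ is bounded away from zero outside the origin. At the origin this function has no Fr\'echet subgradient, because it is even, positively homogeneous, and takes negative values. Hence $0\notin\db(\lambda_0f_0+\langle\mu,h\rangle)(0)$ for all $(\lambda_0,\mu)\ne0$.
\end{example}

\end{document}
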